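# A Short Proof of the Quotient Theorem for Supervisor Reduction under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisor reduction seeks a small supervisor with the same closed-loop behavior as a given one. The main result of a 2016 paper by Su says that every feasible supervisor which is normal with respect to a given feasible supervisor, and control equivalent to it, is induced by a control cover on the subset construction of the closed loop. Here a cover is an indexed family, whose cells may repeat. We give a short, self-contained proof. Its cells are defined by one invariant that the subset construction preserves, so strings with equal observations never have to be compared. The same argument recovers Su's comparison between the reductions of a closed loop and of a control equivalent subset construction. We also show that the more general monotonicity statement in the 2016 text fails as stated.

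**Index Terms:** supervisory control, supervisor reduction, control cover, partial observation.

## I. Introduction

A supervisor synthesized in the Ramadge–Wonham framework [1] usually remembers much more about the plant than its decisions require. Supervisor reduction removes this surplus by grouping compatible states into cells and using the cells as new states. One then wants to know whether any useful supervisor is missed by this method.

Vaz and Wonham introduced control covers for this purpose in [2]. Su and Wonham [3] relaxed the definition and proved a generalized quotient theorem under full observation: every normal supervisor that is control equivalent to the supremal one comes from a control cover. Zhang, Cai and Wonham [4] used covers on the subset construction for localization under partial observation. Su [5, Theorem 2] extended the quotient theorem to partial observation, and this is the result that [5] calls its main one. The theory was later published with Wonham [6], [7]. Our numbering and comparisons refer to [5]; we have not examined the proofs in the later versions.

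The proof in [5] puts a subset state into the cell of a supervisor state when some closed-loop string reaches both. That string need not witness the property being checked, so it must be exchanged for another with the same observation. There are five such exchanges: for enabling, for disabling, for each of two marking indicators, and for successors. The proof also takes the control equivalence of the subset construction as known, and it appeals to the soundness theorem for covers.

We choose the cells differently. A subset belongs to the cell of a supervisor state $y$ when *the supervisor, started at $y$, is correct from every member of that subset*. Control equivalence says that this kind of correctness holds initially, and each transition preserves it. This removes all five exchanges and both auxiliary results.

Assigning to a state all the states whose future it reproduces is a classical device for incompletely specified machines, going back to Paull and Unger [8]. Larrauri and Bloem [9, Theorem 4] construct closed covers on a branching machine without determinizing it, which is close in spirit to our use of individual members of a subset. Our contribution is the application of these ideas to Su's theorem. No result from the cited papers is used in the proofs.

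Section II fixes notation, and Section III proves the theorem. Section IV treats the sizes of reduced supervisors and is not needed for the main proof. Section V concludes.

## II. Preliminaries on supervisors and the subset construction

All automata are finite and deterministic, with partial transition functions over one alphabet $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ of observable and unobservable events. As in [5], given automata are reachable. We write $ps$ for the state reached from $p$ by the string $s$, and $ps!$ when it exists. Put
$$L(p)=\{s\mid ps!\},\qquad L_m(p)=\{s\in L(p)\mid ps\text{ is marked}\}.$$
The languages of an automaton are those of its initial state.

Fix a plant $G$ with initial state $x_0$, and a supervisor $S$. Their reachable synchronous product $G\|S$ has state set $Q$, initial state $q_0$, and languages
$$K=L(G)\cap L(S),\qquad K_m=L_m(G)\cap L_m(S).$$
An automaton $A$ is *control equivalent* to $S$ if $L(G)\cap L(A)=K$ and $L_m(G)\cap L_m(A)=K_m$.

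A supervisor is *feasible* if it disables no uncontrollable event, and any two of its strings with the same observable projection reach the same state. Applying the second condition to $s$ and $s\sigma$ gives, at every state $y$,
$$\sigma\in\Sigma_{uo}\ \text{ and }\ y\sigma!\quad\Longrightarrow\quad y\sigma=y. \tag{1}$$
This is the only consequence of feasibility that we use.

For $U\subseteq Q$, let $\langle U\rangle$ be the set of states reachable from $U$ by strings in $\Sigma_{uo}^*$. The subset construction **SUPER** has initial state $z_0=\langle\{q_0\}\rangle$. A subset $z$ is marked when one of its members is marked. The transition $z\sigma$ exists when $q\sigma!$ for some $q\in z$, and then
$$z\sigma=\begin{cases}\langle\{q\sigma\mid q\in z,\ q\sigma!\}\rangle,&\sigma\in\Sigma_o,\\ z,&\sigma\in\Sigma_{uo}.\end{cases}$$
Only reachable subsets are kept. Each satisfies $\langle z\rangle=z$, so in both cases $q\in z$ and $q\sigma!$ imply $q\sigma\in z\sigma$. Hence
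$$s\in K\quad\Longrightarrow\quad z_0s!\ \text{ and }\ q_0s\in z_0s. \tag{2}$$

## III. Information that identifies the control cover

We recall the definitions of [5]. For an automaton with state set $Z$ and initial state $z_0$, each $z\in Z$ carries the following data:

- $En(z)$ is the set of events $\sigma$ with $z\sigma!$.
- $D(z)$ is the set of events $\sigma\notin En(z)$ such that $z_0s=z$ for some $s$ with $s\sigma\in L(G)$.
- $T(z)$ is true if $z_0s=z$ for some $s\in L_m(G)$.
- $M(z)$ is true if $z$ is reached by a string marked by both $G$ and the automaton. Equivalently, $T(z)$ is true and $z$ is marked.

States $z,z'$ are *compatible* if
$$En(z)\cap D(z')=En(z')\cap D(z)=\varnothing\qquad\text{and}\qquad T(z)=T(z')\Rightarrow M(z)=M(z').$$

**Definition 1.** A *control cover* is a family $(Z_i)_{i\in I}$ of nonempty sets, called cells, with union $Z$, such that:

1. any two states in one cell are compatible;
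2. for each $i$ and $\sigma$, some cell $Z_j$ contains $\{z\sigma\mid z\in Z_i,\ z\sigma!\}$. □

An *induced automaton* has state set $I$. Its initial state is any $i_0$ with $z_0\in Z_{i_0}$. The state $i$ is marked exactly when $Z_i$ contains a marked state. The transition $i\sigma$ exists exactly when $z\sigma!$ for some $z\in Z_i$, and its target is any $j$ as in condition 2.

**Definition 2.** An automaton with initial state $y_0$ is *normal* with respect to $S$ if:

1. whenever $y\sigma!$, there is a string $s$ with $s\sigma\in K$ and $y_0s=y$;
2. whenever $y$ is marked, there is a string $s\in K_m$ with $y_0s=y$. □

**Theorem 1** (Su [5, Theorem 2]). *Let $A$ be a feasible supervisor, or more generally an automaton satisfying (1). Suppose that $A$ is control equivalent to $S$ and normal with respect to $S$. Then there is a control cover on* **SUPER** *for which $A$ itself is an induced automaton.* □

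The DES-isomorphism required in [5] is therefore the identity, and the induced supervisor is feasible whenever $A$ is.

*Proof:* Let $Y$ and $Z$ be the state sets of $A$ and **SUPER**, and let $y_0$ be the initial state of $A$. Say that $y\in Y$ *fits* a state $q\in Q$, with plant component $x$, if
$$L(q)=L(x)\cap L(y)\qquad\text{and}\qquad L_m(q)=L_m(x)\cap L_m(y).$$
Control equivalence says exactly that $y_0$ fits $q_0$. If $y$ fits $q$, then looking at the strings that begin with $\sigma$, and at the empty string, gives:

- **(a)** $q\sigma!$ if and only if $x\sigma!$ and $y\sigma!$, and in that case $y\sigma$ fits $q\sigma$;
- **(b)** $q$ is marked if and only if $x$ and $y$ are marked.

The cells will be
$$Z_y=\{z\in Z\mid y\text{ fits every }q\in z\},\qquad y\in Y.$$

*1. The cells follow the transitions of $A$.* By (a) and (1), if $y$ fits every member of $U$, then it fits every member of $\langle U\rangle$. Thus $z_0\in Z_{y_0}$. For $z\in Z_y$, the same observation, with (a) and (b) applied to the members of $z$, gives
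$$z\sigma!\ \Rightarrow\ y\sigma!\text{ and }z\sigma\in Z_{y\sigma},\qquad\qquad z\text{ marked}\ \Rightarrow\ y\text{ marked}. \tag{3}$$
(For unobservable $\sigma$, both transitions are selfloops.) By induction,
$$z_0s!\quad\Longrightarrow\quad y_0s!\ \text{ and }\ z_0s\in Z_{y_0s}. \tag{4}$$
So the cells cover $Z$, and (3) gives condition 2 of Definition 1.

*2. States in one cell are compatible.* Let $z\in Z_y$, and consider any $s\in L(G)$ with $z_0s=z$. By (4), $s\in L(G)\cap L(A)=K$. By (2), $z$ contains $q_0s$, so $y$ fits this state, whose plant component is $x_0s$. By (a), if $s\sigma\in L(G)$ and $y\sigma!$, then $z\sigma!$. By (b), if $s\in L_m(G)$ and $y$ is marked, then $z$ is marked. Together with (3), this says
$$En(z)\subseteq En(y),\qquad D(z)\cap En(y)=\varnothing,\qquad M(z)\iff T(z)\text{ and }y\text{ is marked}.$$
Throughout $Z_y$, then, the one set $En(y)$ separates enabled from disabled events, and $T$ determines $M$. This is condition 1.

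*3. Normality gives back $A$.* If $y\sigma!$, take $s$ with $s\sigma\in K$ and $y_0s=y$. By (2) and (4), $z_0s$ lies in $Z_y$ and enables $\sigma$. If $y$ is marked, take $s\in K_m$ with $y_0s=y$. Then $z_0s$ lies in $Z_y$ and is marked, because it contains $q_0s$. With (3), we obtain
$$y\sigma!\iff z\sigma!\text{ for some }z\in Z_y,\qquad y\text{ is marked}\iff\text{some }z\in Z_y\text{ is marked}.$$
No cell is empty: $Z_{y_0}$ contains $z_0$, and every other state of $A$ has the form $y\sigma$, whose cell contains a successor $z\sigma$ by (3). Hence $(Z_y)_{y\in Y}$ is a control cover. Choosing $y_0$ as the initial state and $y\sigma$ as the target of each transition, as (3) allows, makes the induced automaton equal to $A$. ∎

Notice that Steps 1 and 2 use neither the normality nor the reachability of $A$.

**Example 1.** It is necessary, here and in [5], to let different indices carry equal cells. Let $G=S$ consist of one marked state with a selfloop on the only event $a$, which is observable. Let $A$ be an $a$-cycle of two marked states. Then $A$ is feasible, normal and control equivalent to $S$. Since **SUPER** has one state, the two cells of any cover inducing $A$ coincide.

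## IV. Information that bounds the reduced size

Let $\mu(B)$ be the least number of indices in a control cover on an automaton $B$. To compare these numbers we need the soundness of covers (compare [3] and [5, Theorem 1]), which we prove in the form required.

**Proposition 1.** *Suppose that $B$ satisfies (1) and that each of its marked states is reached by a string of $L_m(G)$. Then every control cover on $B$ induces an automaton $A$ that satisfies (1) and is control equivalent to $B$.* □

*Proof:* Write $z_0$ for the initial state of $B$. Since $B$ satisfies (1), we may choose every unobservable transition of $A$ to be a selfloop. By induction, $z_0s\in Z_{i_0s}$ for all $s\in L(B)$. Thus $L(B)\subseteq L(A)$ and $L_m(B)\subseteq L_m(A)$.

Conversely, let $s\in L(G)\cap L(B)$, $z=z_0s$ and $i=i_0s$. If $s\sigma\in L(G)\cap L(A)$, then some member of $Z_i$ enables $\sigma$. So $\sigma\notin D(z)$, which forces $z\sigma!$. Induction gives $L(G)\cap L(A)\subseteq L(B)$.

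If moreover $s\in L_m(G)\cap L_m(A)$, then $Z_i$ contains a marked state $z'$. Now $T(z)$, $T(z')$ and $M(z')$ are true. By compatibility so is $M(z)$, and $s\in L_m(B)$. ∎

**Corollary 1.** *If $B$ is as in Proposition 1 and is control equivalent to $S$, then $\mu(\mathbf{SUPER})\le\mu(B)$.*

*In particular, let $S_f$ and $S_p$ be control equivalent supervisors, with $S_f$ isomorphic to $G\|S_f$ and $S_p$ isomorphic to the subset construction of $G\|S_p$. Then $\mu(S_f)\le\mu(S_p)$.* □

*Proof:* Apply Proposition 1 to a minimum cover on $B$, obtaining $A$ with $\mu(B)$ states. By Steps 1 and 2 above, the nonempty sets $Z_y$ form a control cover on **SUPER**. This proves the first claim.

In any subset construction, each member $q$ of a state $z$ has the form $q_0t$ with $z_0t=z$. Indeed, this holds for $z_0$ and passes from $z$ to $z\sigma$, because the states added by $\langle\cdot\rangle$ are reached by appending unobservable events, which leave the subset unchanged. Taking $q$ marked shows that each marked state of $S_p$ is reached by a string of $L_m(G)$.

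Now use the first claim with $S=S_f$, $B=S_p$ and all events observable. Condition (1) is then vacuous, and **SUPER** is a copy of $S_f$. ∎

The second claim is [5, Corollary 1]. It is derived there from a more general statement about an ordering of supervisors. Write $S_1\preceq S_2$ if, whenever a string of $K$ reaches $z_1$ in $S_1$ and $z_2$ in $S_2$,
$$En(z_1)\subseteq En(z_2),\quad D(z_1)\subseteq D(z_2),\quad M(z_1)\Rightarrow M(z_2),\quad T(z_1)\Rightarrow T(z_2).$$
Theorem 4 of [5] asserts that $S_1\preceq S_2$ implies $\mu(S_1)\le\mu(S_2)$ for normal feasible supervisors control equivalent to $S$. The next example shows that this is false without a further assumption.

**Example 2.** Let all five events be controllable and observable, and let all states be marked. The initial states are $1$, $u$ and $\alpha$. A dash denotes an undefined transition.

| Automaton | State | $a$ | $b$ | $c$ | $d$ | $e$ |
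|---|---|---|---|---|---|---|
| $G$ | 1 | 3 | 2 | 1 | 1 | 1 |
| | 2 | 4 | – | 2 | 2 | 2 |
| | 3 | – | – | – | 1 | – |
| | 4 | – | – | – | – | 2 |
| $S_1$ | $u$ | $v$ | $w$ | $u$ | $u$ | $u$ |
| | $w$ | $v$ | – | – | $w$ | $w$ |
| | $v$ | – | – | – | $u$ | $w$ |
| $S_2$ | $\alpha$ | $\alpha$ | $\beta$ | $\alpha$ | $\alpha$ | $\alpha$ |
| | $\beta$ | $\beta$ | – | – | $\beta$ | $\beta$ |

Both closed loops are copies of $G$ with the $c$-loop at state 2 removed, and every supervisor transition is used. So both supervisors are feasible, normal and control equivalent to $S=S_1$.

At plant states $1,2,3,4$, the pairs of supervisor states are $(u,\alpha)$, $(w,\beta)$, $(v,\alpha)$, $(v,\beta)$. The inclusions of enabled sets can be read from the table. We have $D(w)=D(\beta)=\{c\}$, the other disabled sets are empty, and $M$ and $T$ are true everywhere. Therefore $S_1\preceq S_2$.

No cell on $S_1$ contains both $u$ and $w$, since $c\in En(u)\cap D(w)$. The event $d$ sends $\{v,w\}$ to $\{u,w\}$, and $e$ sends $\{u,v\}$ to $\{u,w\}$. By condition 2 of Definition 1, all cells are therefore singletons. Thus $\mu(S_1)=3$, whereas $\mu(S_2)\le2$.

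## V. Conclusions

The quotient theorem under partial observation follows from one invariant: a supervisor state is correct from every closed-loop state in the current subset. Feasibility is needed only to carry this invariant across unobservable events. Normality is needed only to recover every state, transition and marking of the supervisor from its cells. The same invariant gives the size comparison in Corollary 1, without the ordering $\preceq$, which by itself does not bound the size of a minimum cover.
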